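\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{de}{Definition}
\newtheorem{exa}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}

\title{Symmetric Switching Coordinates Every 3-Connected Undirected Antagonistic Network with a Friendly Link and without Two Camps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous-time agents that attract each other along friendly links and repel each other along hostile ones. The signs are fixed, and the weights may be scheduled in time. With constant symmetric weights, agreement is known to require a connected friendly subgraph. We show that switching removes this requirement, even if the weights stay symmetric. On a 3-connected undirected graph, some symmetric schedule brings all initial states to agreement if and only if there is a friendly edge and the agents do not form two hostile camps. The schedule can be periodic, or random and i.i.d.\ with almost sure convergence. The criterion extends to all 2-connected graphs outside one ring-shaped family, and three motifs suffice on any connected graph. When arcs are weighted independently, we classify all connected undirected signed graphs and all 3-connected signed digraphs. For the latter, the only obstacles are two camps and node-based antagonism with at least two contrarians.
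\end{abstract}

\section{Introduction}\label{sec1}
For cooperative agents, the possibility of agreement can be read from the communication graph. A spanning tree is necessary and sufficient, and under switching it only has to appear in the union graph often enough \cite{JLM,RB}. Switching therefore creates no new possibilities: a cooperative graph that allows agreement with time-varying weights also allows it with constant ones.

Antagonism has been modelled in two main ways \cite{SAB}. In Altafini's model an agent follows the negative of its enemy's state, and the outcome is governed by Harary's structural balance \cite{Har,Alt,PMC}. In the repelling model an agent moves away from its enemy. The protocol of Zhang \cite{Zha} is of the second kind. Each rooted agent has a scaling parameter and a weighted gain, and it is repelled by all its neighbors if these differ in sign. Zhang observes that a fixed three-agent cycle tolerates one such agent but not two, as in cyclic pursuit \cite{SG}, and seeks switching laws that produce coordination. That paper leaves open the case where one agent is helpful to some receivers and hostile to others.

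For the repelling model on an undirected graph, the static theory is well developed. If the friendly subgraph has $c$ components, then every choice of nonzero symmetric weights gives at least $c-1$ unstable directions \cite{BD}; see also \cite{ZB,Che}. The time-varying results of \cite{Fon} concern families of Laplacians that are individually stable. When $c\geq2$, no mode is stable and neither is any average of modes, so dwell-time and fast-switching arguments both fail. One might conclude that such networks cannot agree.

We show that very many of them can, and we identify them by conditions that are checked on the graph in polynomial time. There are three contributions.
\begin{enumerate}
\item[1)] \emph{Symmetric weights.} A 2-connected graph that is not an odd ring (Section \ref{sec22}), and in particular any 3-connected graph, can be coordinated by symmetric switching exactly when it has a friendly edge and does not have two camps (Theorem \ref{thA}). Thus one friendly pair suffices in an otherwise hostile 3-connected network of any size. Theorem \ref{thB} gives a sufficient condition for arbitrary connected graphs.
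\item[2)] \emph{Directed networks.} A 3-connected signed digraph can be coordinated unless it has two camps, or its signs are node-based with at least two contrarians (Theorem \ref{thC}). So the structures studied in \cite{Alt} and \cite{Zha} give the only obstacles in this class.
\item[3)] \emph{Undirected networks with unequal weights.} If the two directions of an edge are weighted independently, exactly four families of connected graphs cannot be coordinated (Theorem \ref{thD}).
\end{enumerate}

The proofs turn a failure of coordination into an invariant cone in an exterior power, and then exclude the cone by parity arguments on the graph. Invariant sets of subspaces are known obstacles to controllability of matrix semigroups \cite{ST} and govern the lower spectral radius \cite{BM}. The parity arguments are in the spirit of Wilson's graph puzzles \cite{Wil}. The explicit criteria above are, to our knowledge, new.

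Section \ref{sec2} formulates the problem, and Section \ref{sec3} develops the common tools. Section \ref{sec4} proves and discusses the theorems, Section \ref{sec5} concludes, and the appendices prove five auxiliary lemmas.

\section{Preliminary Notation and Problem Description}\label{sec2}
\subsection{Basic Notation}
The agents are $\V=\{1,\dots,N\}$ with $N\geq2$. We write $\ee_i$ for the unit vectors, $\one_A$ for the indicator of $A$, and $\one=\one_{\V}$. The disagreement space is $Q=\R^N/\R\one$, and $\ell_{ij}(x)=x_i-x_j$ is a functional on it. A matrix that fixes $\one$ acts on $Q$ and on each exterior power $\Lambda^mQ$, and we use one letter for all these actions. An operator $X$ on $Q$ also induces a derivation $\widehat X$ of $\Lambda^mQ$, its additive compound. If $X$ has rank one, then ${\rm Id}+\tau X$ acts on $\Lambda^mQ$ as ${\rm Id}+\tau\widehat X$.

\subsection{Graph Theory}\label{sec22}
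In a signed digraph $\G$, an arc $(i,j)$ with $i\neq j$ means that $i$ listens to $j$. The arc is \emph{friendly} ($s_{ij}=1$) or \emph{hostile} ($s_{ij}=-1$), and $j$ is accordingly a \emph{friend} or an \emph{enemy} of $i$. Auxiliary graphs in the proofs may have arcs of both signs on one pair. In an undirected graph, an edge $ij$ stands for two opposite arcs of equal sign. Reversing all signs gives $-\G$. A graph is \emph{$r$-connected} if it has more than $r$ nodes and stays strongly connected whenever fewer than $r$ nodes are deleted.

A \emph{faction} is a strong component of the friendly subgraph that no friendly arc leaves. Throughout, $c$ is the number of factions. Every node has a friendly path to some faction. In an undirected graph the factions are the components of the friendly subgraph.

The graph has \emph{two camps} if $\V$ splits into two nonempty sets, with all friendly arcs inside the sets and all hostile arcs between them. A \emph{conformist} is a node without enemies, and a \emph{contrarian} is a node without friends. The graph is \emph{node-based} if every node is one or the other.

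In a 2-connected undirected graph with $c\geq2$, at least two edges leave each faction, so there are at least $c$ hostile edges. If there are exactly $c$, they join the factions in a circle. For even $c$ the graph then has two camps. For odd $c\geq3$ we call it an \emph{odd ring}.

\subsection{Problem Formulation}
The agents obey
\begin{equation}\label{eq1}
\dot\xi_i=\varrho_i\sum_{j:\,(i,j)\text{ an arc}}s_{ij}\,a_{ij}(t)\,(\delta_j\xi_j-\delta_i\xi_i).
\end{equation}
The scaling parameters $\delta_i$ and gains $\varrho_i$ are given constants with $\gamma_i=\varrho_i\delta_i>0$. The weights $a_{ij}(t)\geq0$ are locally integrable and are ours to choose. The protocol of \cite{Zha} is the node-based case: a mismatch between the signs of $\varrho_i$ and $\delta_i$ is recorded here by making $i$ a contrarian. With $x_i=\delta_i\xi_i$, system (\ref{eq1}) reads $\dot x=-\M(t)x$, where $\M(t)\one=0$.

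\begin{de}
The graph $\G$ is \emph{coordinable} if there are weights $a_{ij}(t)$ under which $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. An undirected graph is \emph{symmetrically coordinable} if this can be done with $a_{ij}(t)=a_{ji}(t)$.
\end{de}

We call these the \emph{directed} and the \emph{symmetric} setting. The weights may depend on $\G$ and the $\gamma_i$, but not on the state.

\section{Basic Properties of Moves, Rank and Invariant Cones}\label{sec3}
This section applies to both settings, and ``coordinable'' is read accordingly.

\subsection{Elementary Moves}
In the directed setting a \emph{link} is an arc, and we put $X_{ij}x=(x_i-x_j)\ee_i$. In the symmetric setting a link is an edge. There we use the inner product $\langle x,y\rangle=\sum_ix_iy_i/\gamma_i$, identify $Q$ with $\one^\perp$, and let $X_{ij}$ be the orthogonal projection onto $\vv_{ij}=\gamma_i\ee_i-\gamma_j\ee_j$. Note that $\langle\vv_{ij},x\rangle=x_i-x_j$. In both settings the admissible matrices $\M$ are the nonnegative combinations of the $s_{ij}X_{ij}$.

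The matrix
\[
T_{ij}(\lambda)={\rm Id}+(\lambda-1)X_{ij}
\]
multiplies $x_i-x_j$ by $\lambda$. It is a \emph{friendly move} if the link is friendly and $0\leq\lambda\leq1$. It is a \emph{hostile move} if the link is hostile and $\lambda\geq1$. In the directed setting, $T_{ij}(0)$ copies $x_j$ to $i$.

A \emph{grouping} of an undirected graph is a partition of $\V$ into parts that are each connected by friendly edges. Its \emph{averaging} is the orthogonal projection onto the vectors that are constant on each part. In the symmetric setting, averagings also count as friendly moves.

Every move is a limit of matrices $\exp(-\M)$ with admissible $\M$. Let $\Sg$ be the semigroup of finite products of moves. Let $\Sg^\circ$ consist of the products of moves $T_{ij}(\lambda)$ with $\lambda>0$. By the Lie product formula, the closure of $\Sg^\circ$ contains $\Sg$ and every transition matrix of the system. Since $\Sg^\circ$ is path-connected, $\Sg$ is connected.

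We fix a projection $\Pi\in\Sg$. In the symmetric setting, $\Pi$ averages over the factions. In the directed setting, choose a root in each faction and a friendly spanning forest directed to the roots, and let $\Pi$ copy each root's value throughout its tree. A state that is constant on each faction keeps these values under friendly moves. Hence $\Pi$ has rank $c-1$ on $Q$, and
\begin{equation}\label{eqPi}
\Pi h\Pi=\Pi\quad\text{for every product $h$ of friendly moves.}
\end{equation}

\begin{exa}\label{ex1}
Let $1,2,3$ form a hostile triangle, let the edges $14$ and $24$ be friendly, and take $\gamma_i=1$. Agent $3$ has only enemies, so no constant symmetric weights give agreement. In the symmetric setting, $\Pi$ sends every zero-sum state to a multiple of $(-1,-1,3,-1)$. The moves $T_{13}(2)$, $T_{12}(9)$, $T_{23}(6)$ and $\Pi$ send this vector in turn to
\[
(-3,-1,5,-1),\quad(-11,7,5,-1),\quad(-11,12,0,-1),\quad(0,0,0,0).
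\]
Thus a product of moves vanishes on $Q$.
\end{exa}

\subsection{Connection Between Rank and Coordination}
We call $\G$ \emph{$m$-oriented} if there are $\omega\in\Lambda^mQ$ and a linear functional $\phi$ with
\begin{equation}\label{eqor}
\phi(\omega)>0,\qquad\phi(g\omega)\geq0\quad\text{for all }g\in\Sg.
\end{equation}
It suffices to check this on $\Sg^\circ$.

\begin{lem}\label{lelow}
If (\ref{eqor}) holds with $m\geq1$, $\Pi\omega=\omega$ and $\phi\circ\Pi=\phi$, then $\G$ is not coordinable.
\end{lem}
\begin{proof}
Write $g\in\Sg$ as a product of moves. As a function of the parameter $\lambda$ of one hostile factor, $\phi(g\omega)$ is affine and nonnegative on $[1,\infty)$. It is therefore nondecreasing. Lowering all hostile parameters to $1$ leaves a product $h$ of friendly moves, and (\ref{eqPi}) gives
\[
\phi(g\omega)\geq\phi(h\omega)=\phi(\Pi h\Pi\omega)=\phi(\omega)>0.
\]
This bound passes to all transition matrices, so they cannot tend to zero on $Q$.
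\end{proof}

\begin{pro}\label{pr}
Let $m$ be the least rank on $Q$ of an element of $\Sg$.
\begin{itemize}
\item[(i)] If $m\geq1$, then $m\leq c-1$, and $\G$ is $m$-oriented and not coordinable.
\item[(ii)] If $m=0$, there are finitely many constant weightings, positive on every link, with the following property. If they are applied on unit time intervals, either cyclically or by independent uniform draws, then the disagreement decays exponentially (almost surely in the second case).
\end{itemize}
\end{pro}
\begin{proof}
(i) The rank of $\Pi$ is $c-1$, so $m\leq c-1$. Let $W\in\Sg$ have rank $m$. By minimality we may replace $W$ by $\Pi W\Pi$. On $\Lambda^mQ$ it acts as $\theta\mapsto\phi(\theta)\omega$, where $\Pi\omega=\omega$ and $\phi\circ\Pi=\phi$. For $g\in\Sg$ the product $WgW$ also has rank $m$, so $\phi(g\omega)\neq0$. Since $\Sg$ is connected, this number has constant sign. After changing the sign of $\phi$ if necessary, Lemma \ref{lelow} applies.

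(ii) Let $g_n\cdots g_1=0$ on $Q$, where the $g_r$ are moves, and put $\beta=1+\max_r\|g_r\|$, with norms taken on $Q$. For each $\eta\in(0,1)$ there are positive weightings whose matrices satisfy
\[
\|\exp(-\M_r)\|\leq\beta,\qquad\|\exp(-\M_n)\cdots\exp(-\M_1)\|\leq\eta.
\]
This settles the cyclic case. In the random case, a block of $n$ draws equals $(1,\dots,n)$ with probability $n^{-n}$. Choose $\eta$ so that $n^{-n}\log\eta+n\log\beta<0$, and apply the strong law of large numbers.
\end{proof}

\subsection{Invariant Cones and Obstacles}
The next two lemmas are proved in Appendices \ref{apcone} and \ref{apobs}.

\begin{lem}\label{lecone}
If $\G$ is strongly connected and $m$-oriented, there is a closed convex cone $C$ that spans $\Lambda^mQ$ and contains no line. It is invariant under $\Sg$, and under $\widehat X_{ij}$ for every hostile link.
\end{lem}

\begin{lem}\label{leobs}
In each of the following cases $\G$ is not coordinable, even in the directed setting:
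\begin{itemize}
\item[(a)] $\G$ has two camps;
\item[(b)] $\G$ is node-based with at least two contrarians (for example, it has no friendly arc);
\item[(c)] $\G$ is an undirected cycle with at least two hostile edges;
\item[(d)] $\G$ is undirected and connected, $N\geq3$, and its only friendly edge is a bridge.
\end{itemize}
\end{lem}

\section{Coordination with Time-Varying Weights}\label{sec4}
\subsection{Coordination by Symmetric Switching}
This subsection is in the symmetric setting. The \emph{quotient} of a grouping is the simple graph whose nodes are the parts, two parts being adjacent if a hostile edge joins them. Orientation restricts all quotients.

\begin{lem}\label{lequo}
Let $\G$ be connected and $m$-oriented with $m\geq1$, and let $\HH$ be the quotient of a grouping.
\begin{itemize}
\item[(i)] $\HH$ has no cycle of length $L\geq m+2$ with $L\equiv m\pmod 2$.
\item[(ii)] If $m\geq2$ and $\HH$ is connected with at least $m+2$ nodes, then $\HH$ is a path or a cycle.
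\end{itemize}
\end{lem}
\begin{proof}
Let $C$ be as in Lemma \ref{lecone}, let $P$ be the averaging, and put $\gamma_A=1/\langle\one_A,\one_A\rangle$. An edge $e$ of $\HH$, directed from $A$ to $B$ and represented by a hostile edge $ij$, gives the vector
\[
\vv_e=P\vv_{ij}=\gamma_A\one_A-\gamma_B\one_B.
\]
Put $Y_e=\vv_e\langle\vv_e,\cdot\rangle$. As $\lambda$ ranges over $[1,\infty)$, the matrix $PT_{ij}(\lambda)P$ ranges over the matrices $\exp(\tau Y_e)P$ with $\tau\geq0$. So these preserve $C$.

Let $I$ be an ordered list of $m$ directed edges that form a forest in $\HH$. Put $\omega_I=\bigwedge_{e\in I}\vv_e$ and $Y=\sum_{e\in I}Y_e$. By the Lie product formula, $\exp(\tau Y)P$ preserves $C$. The operator $Y$ is positive semidefinite of rank $m$. Hence the action of $\exp(\tau Y)P$ on $\Lambda^mQ$, divided by $\exp(\tau\,{\rm tr}\,Y)$, tends to the orthogonal projection onto $\omega_I$ as $\tau\to\infty$. This projection preserves $C$.

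Since $C$ spans and contains no line, there is a unique sign $\sigma(I)$ with $\sigma(I)\omega_I\in C$, and $\sigma(I)\langle\omega_I,\cdot\rangle\geq0$ on $C$. The sign changes if an edge is reversed or two edges are exchanged.

Consider forests $(J,e)$ and $(J,e')$. Suppose that, after $J$ is contracted, $e$ and $e'$ leave the same node $A$ and enter different nodes. Projection orthogonal to the vectors $\vv_f$, $f\in J$, amounts to averaging over the merged parts. Therefore
\[
\langle\omega_{(J,e)},\omega_{(J,e')}\rangle=\|\omega_J\|^2\gamma_A>0,
\]
and so
\begin{equation}\label{eqrule}
\sigma(J,e)=\sigma(J,e').
\end{equation}

(i) Let $J$ consist of $m-1$ edges of such a cycle. After $J$ is contracted, the remaining edges form a cycle of odd length $L-m+1\geq3$. Direct each remaining edge $e$ so that $\sigma(J,e)=1$. By (\ref{eqrule}), two consecutive edges both leave or both enter their common node. This is impossible on an odd cycle.

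(ii) Suppose that three edges $a,b,d$ leave one node. Extend them to a spanning tree, and let $J$ consist of $m-2$ of its other edges. Omitting $J$ from the notation, (\ref{eqrule}) gives
\[
\sigma(a,b)=\sigma(a,d)=-\sigma(d,a)=-\sigma(d,b)=\sigma(b,d)=\sigma(b,a),
\]
a contradiction.
\end{proof}

The quotient $\HH_0$ by the factions has only $c$ nodes, one too few to exclude $m=c-1$. A friendly edge supplies the missing node.

\begin{lem}\label{lesplit}
Let $\G$ be 2-connected, with $c\geq3$, at least one friendly edge and more than $c$ hostile edges. Then one faction can be split in two so that the result is a grouping whose quotient $\HH_1$ is connected and is not a path.
\end{lem}

The proof is in Appendix \ref{apsplit}. We can now prove the main result.

\begin{thm}\label{thA}
Let $\G$ be an undirected signed graph that is 3-connected or, more generally, 2-connected and not an odd ring. For any $\gamma_1,\dots,\gamma_N>0$, it is symmetrically coordinable if and only if it has a friendly edge and does not have two camps. In that case the schedule can be chosen as in Proposition \ref{pr}(ii).
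\end{thm}
\begin{proof}
An odd ring has a cut of two edges, so it is not 3-connected. Necessity follows from Lemma \ref{leobs}(a) and (b). For sufficiency, suppose that the least rank $m$ is positive. Then $\G$ is $m$-oriented and $m\leq c-1$.

\textbf{Case} 1: $m=1$. Some hostile edge $e$ joins two factions. Since there are no two camps, some cycle has an odd number of hostile edges \cite{Har}. We may assume that it contains $e$. Indeed, otherwise join the ends of $e$ to the cycle by two disjoint paths, and close up with whichever side of the cycle gives odd parity. The cycle contains a second edge between factions, so it has at least three hostile edges. Take its maximal friendly subpaths as parts, and all other nodes as singletons. The quotient has an odd cycle, contrary to Lemma \ref{lequo}(i).

\textbf{Case} 2: $m\geq2$. Then $c\geq3$. There are more than $c$ hostile edges, because $\G$ is not an odd ring and does not have two camps. The quotient $\HH_1$ of Lemma \ref{lesplit} has $c+1\geq m+2$ nodes, so it is a cycle by Lemma \ref{lequo}(ii). Lemma \ref{lequo}(i) now forces $m\equiv c\pmod2$. Hence $m\leq c-2$ and $c\geq4$.

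The graph $\HH_0$ arises by identifying two nodes of the cycle $\HH_1$, whose length is at least five. If these nodes are adjacent, $\HH_0$ is a cycle of length $c$, contrary to Lemma \ref{lequo}(i). Otherwise the merged node has at least three neighbors, contrary to Lemma \ref{lequo}(ii).
\end{proof}

\begin{thm}\label{thB}
Suppose that a connected undirected signed graph contains
\begin{itemize}
\item[(i)] a cycle whose number of hostile edges is odd and at least three,
\item[(ii)] a cycle with edges of both signs, and
\item[(iii)] a node with three enemies.
\end{itemize}
Then it is symmetrically coordinable for any $\gamma_1,\dots,\gamma_N>0$.
\end{thm}
\begin{proof}
Condition (i) excludes least rank $m=1$, as in Case 1 above. Summing the vectors $\vv_{ij}$ around the cycle in (ii) shows that the spans of the friendly and of the hostile $\vv_{ij}$ meet nontrivially. Their sum has dimension $N-1$ and the first has dimension $N-c$. So a maximal hostile forest has at least $c$ edges.

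Choose such a forest containing the three edges in (iii), and extend it by friendly edges to a spanning tree. Group the nodes by the friendly components of this tree. The quotient is connected, has at least $c+1$ nodes, and has a node of degree at least three. Lemma \ref{lequo}(ii) excludes $2\leq m\leq c-1$.
\end{proof}

For example, four mutually adjacent agents with exactly one friendly edge among them make every connected network that contains them symmetrically coordinable.

\subsection{Coordination on Directed Networks}
From now on we work in the directed setting. A \emph{feud} is a faction of $-\G$. An ordered set $I$ of nodes is \emph{free} if it contains no feud, that is, if each of its nodes has a hostile path leaving $I$. A \emph{forest} $\pi$ on $I$ assigns an enemy $\pi(i)$ to each $i\in I$ without creating a cycle. In a free set, any hostile path that stops on leaving $I$ extends to a forest. Put $\ee_I=\bigwedge_{i\in I}\ee_i$ and $\ell_\pi=\bigwedge_{i\in I}\ell_{i\pi(i)}$. By triangularity, $\ell_\pi(\ee_I)=1$.

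In the next three lemmas, $\G$ is strongly connected and $m$-oriented with $m\geq1$, and $C$ is the cone of Lemma \ref{lecone}.

\begin{lem}\label{lesign}
Each free $m$-set $I$ has a unique sign $\sigma(I)$ with $\sigma(I)\ee_I\in C$, and $\sigma(I)\ell_\pi\geq0$ on $C$ for every forest $\pi$ on $I$. If $(J,u)$ and $(J,w)$ are distinct free $m$-sets, then:
\begin{itemize}
\item[(i)] $\sigma(J,w)=-\sigma(J,u)$ if a hostile path from $w$ to $u$ has all its inner nodes in $J$;
\item[(ii)] $\sigma(J,w)=\sigma(J,u)$ if $u$ is a friend of $w$ and $w$ has an enemy outside $J\cup\{u\}$.
\end{itemize}
\end{lem}
\begin{proof}
The operator $\widehat X_{ij}$ is contraction with $\ell_{ij}$ followed by left multiplication by $\ee_i$. Order $I$ so that $\pi(i_r)\neq i_s$ for $s>r$. Then $\ell_{i_r\pi(i_r)}(\ee_{i_s})=0$ for $s>r$, so
\[
\widehat X_{i_1\pi(i_1)}\cdots\widehat X_{i_m\pi(i_m)}\theta=\ell_\pi(\theta)\,\ee_I.
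\]
The sign is correct because each factor fixes $\ee_I$. This operator preserves $C$, which proves the first claim.

Let $\pi$ be a forest on $(J,w)$, and let $U$ be its tree rooted at $u$. Every $\ell_{i\pi(i)}$ vanishes on $\one_U$, so $\ell_\pi(\ee_J\wedge\one_U)=0$. Hence $\ell_\pi(\ee_J\wedge\ee_u)$ equals $-1$ if $w\in U$, and $0$ otherwise.

For (i), choose $\pi$ to contain the given path, so that the value is $-1$. For (ii), let $\pi(w)$ be the given enemy. The copy $T_{wu}(0)$ sends $\ee_J\wedge\ee_u$ to $\ee_J\wedge(\ee_u+\ee_w)$, on which $\ell_\pi$ equals $1$.
\end{proof}

\begin{lem}\label{leclaw}
Let $m\geq2$, let $t$ listen to distinct nodes $a,b,d$, of which $a$ and $b$ are enemies, and let $J$ be a set of $m-2$ nodes outside $\{t,a,b,d\}$. Neither of the following can hold:
\begin{itemize}
\item[(i)] $d$ is an enemy of $t$, and $(J,t,a)$, $(J,t,b)$, $(J,t,d)$ are free;
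\item[(ii)] $d$ is a friend of $t$, and $J$ together with any two of $t,a,b,d$ is free.
\end{itemize}
\end{lem}
\begin{proof}
Suppose that one of them holds. We claim that $\sigma(J,t,p)=-\sigma(J,t,q)$ for distinct enemies $p,q\in\{a,b,d\}$. If $(J,p,q)$ is free, Lemma \ref{lesign}(i) gives $\sigma(J,t,q)=-\sigma(J,p,q)$ and $\sigma(J,t,p)=-\sigma(J,q,p)$, which proves the claim. Otherwise $(J,p,q)$ contains a feud, and this feud contains both $p$ and $q$. A hostile path then leads from $p$ to $q$ through $J$, and Lemma \ref{lesign}(i) applies directly.

In case (i) we obtain three pairwise opposite signs, which is absurd. In case (ii), Lemma \ref{lesign} gives $\sigma(J,t,a)=\sigma(J,d,a)=\sigma(J,t,d)$. Likewise $\sigma(J,t,b)=\sigma(J,t,d)$, contrary to the claim.
\end{proof}

\begin{lem}\label{lered}
The graph $-\G$ is $(N-1-m)$-oriented. Moreover, each of the following graphs is $m$-oriented if it has more than $m$ nodes:
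\begin{itemize}
\item[(a)] the contraction of a node set that is strongly connected by friendly arcs;
\item[(b)] the graph obtained by deleting a conformist $w$ and replacing each arc $(i,w)$ by arcs of the same sign from $i$ to all friends of $w$ other than $i$;
\item[(c)] an induced subgraph in which some $m$-set is free.
\end{itemize}
\end{lem}

Part (b) is a structural form of Kron reduction. The proof is in Appendix \ref{apred}.

\begin{thm}\label{thC}
A 3-connected signed digraph is coordinable if and only if it neither has two camps nor is node-based with at least two contrarians.
\end{thm}
\begin{proof}
Necessity is Lemma \ref{leobs}. Suppose that neither obstacle is present and that the least rank $m$ is positive. Then $c\geq m+1\geq2$, so each faction contains a node with an enemy. In a node-based graph these nodes would be contrarians. Hence $\G$ is not node-based.

\textbf{Case} 1: $m=1$. Write $u\succeq v$ if $x_u\geq x_v$ on $C$. This is a partial order because $C$ spans $Q$. It has two properties.
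\begin{itemize}
\item[(R1)] If $u\succ v$, every friend of $u$ is $\succeq v$ and every friend of $v$ is $\preceq u$. This follows by applying a copy.
\item[(R2)] A node $w$ with an enemy is either maximal and above all its enemies, or minimal and below them all. This is Lemma \ref{lesign} with $I=\{w\}$.
\end{itemize}

Suppose that some set $U=\{w:z\succ w\succ v\}$ is nonempty. Its nodes are conformists by (R2), and their friends lie in $U\cup\{z,v\}$ by (R1). By 3-connectivity, $U=\V\setminus\{z,v\}$, and each node of $U$ has friendly paths to both $z$ and $v$. Only $z$ and $v$ can have enemies, so they lie in different factions. Hence neither has a friend, and $\G$ is node-based. This was excluded.

Thus the set $A$ of nodes strictly above some node is disjoint from the set $B$ of nodes strictly below some node. By (R1) and (R2), both sets are nonempty, no arc leaves their union, and every hostile arc from one goes to the other. So $A\cup B=\V$. As there are no two camps, some friendly arc also crosses. Replacing $C$ by $-C$ if necessary, it goes from $A$ to a node $b\in B$.

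Let $U$ now be the set of nodes of $A$ that have a friendly path through $A$ to $b$. If $u\in U$ and $u\succ v$, then (R1) along the path gives $b\succeq v$, so $v=b$. Consider an arc $(w,u)$ with $u\in U$.
\begin{itemize}
\item If it is hostile, then $u\succ w$, so $w=b$.
\item If it is friendly and $w\in A$, then $w\in U$.
\item If it is friendly and $w\in B$, choose $z\succ w$. Then $z\succeq u$ by (R1), so $z=u$ and $w=b$.
\end{itemize}
Hence no arc enters $U$ once $b$ is deleted, and $\V=U\cup\{b\}$. Every node then has a friendly path to $b$, contrary to $c\geq2$.

\textbf{Case} 2: $m\geq2$. Eliminate all conformists by Lemma \ref{lered}(b); at least $c>m$ nodes remain. The new arcs correspond to paths whose inner nodes are conformists, and each has the sign of the first arc of its path. By 2-connectivity, every remaining node keeps an enemy, and keeps a friend if it had one. Friendly reachability among the remaining nodes is unchanged, and so is $c$. Some node has a friend, so at least $c+1\geq4$ nodes remain, and the new graph is 3-connected. We may therefore assume that every node has an enemy. Every feud then has at least two nodes.

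Put $\mu(v)=1-1/|F|$ if $v$ lies in a faction $F$, and $\mu(v)=1$ otherwise. A node with a friend has $\mu\geq1/2$, and a node with two friends has $\mu\geq2/3$. Contract a smallest faction $F_0$ to a node $t$. The new graph $\G'$ has $N'$ nodes, where
\[
N'-c=\sum_{v\notin F_0}\mu(v)>0.
\]
The sum is positive because either $F_0$ is a single contrarian or all other factions have at least two nodes. So at least three nodes lie outside $F_0$, and 3-connectivity gives $t$ three distinct enemies $a,b,d$.

Let $\kappa$ be the number of feuds $K$ of $\G'$ that avoid $t$. Each was already a feud before the contraction, and all arcs leaving it are friendly. If $|K|=2$, both its nodes have two friends, by 3-connectivity. If $|K|\geq3$, at least three of its nodes have a friend. In both cases $\sum_{v\in K}\mu(v)\geq4/3$. It follows that $N'-c\geq\kappa+1$.

Set aside $t,a,b,d$, and from each of these $\kappa$ feuds one node outside $\{a,b,d\}$ if there is one. At least $N'-4-\kappa\geq c-3\geq m-2$ nodes remain, and we choose an $(m-2)$-set $J$ among them. A feud that contains $t$ also contains $a,b,d$. Any other feud either contains a further node that was set aside, or contains two of $a,b,d$. Hence $(J,t,a)$, $(J,t,b)$ and $(J,t,d)$ are free. Since $\G'$ is $m$-oriented by Lemma \ref{lered}(a), this contradicts Lemma \ref{leclaw}(i).
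\end{proof}

\subsection{Undirected Networks with Unequal Weights}
For undirected graphs in the directed setting, no connectivity assumption beyond connectedness is needed. The reason is the following lemma, proved in Appendix \ref{aptree}.

\begin{lem}\label{letree}
An undirected tree with $q$ hostile edges and a node of degree at least three is not $m$-oriented for $2\leq m\leq\min(q,N-3)$.
\end{lem}

\begin{thm}\label{thD}
Let $\G$ be a connected undirected signed graph with $N\geq3$, and let $a_{ij}(t)$ and $a_{ji}(t)$ be chosen independently. Then $\G$ is coordinable if and only if none of the following holds:
\begin{itemize}
\item[(a)] $\G$ has two camps;
\item[(b)] $\G$ has no friendly edge;
\item[(c)] $\G$ is a cycle with at least two hostile edges;
\item[(d)] $\G$ has exactly one friendly edge, and this edge is a bridge.
\end{itemize}
\end{thm}
\begin{proof}
Necessity is Lemma \ref{leobs}. Suppose that (a)--(d) fail and that the least rank $m$ is positive. Then $m\leq c-1\leq N-2$. A path or cycle with $c\geq2$ falls under (a) or (c), so some node $t$ has degree at least three.

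\textbf{Case} 1: $m=1$. Suppose that a hostile edge $uw$ lies inside a faction. Split the faction into two sets that are connected by friendly edges and contain $u$ and $w$ respectively, and contract both. Now $u$ and $w$ are joined by edges of both signs, and one of them has a further enemy. The two rules of Lemma \ref{lesign} then contradict each other. So no such edge exists. Contract every faction. By Lemma \ref{lesign}(i), adjacent factions have opposite signs $\sigma$, which gives (a).

\textbf{Case} 2: $2\leq m\leq N-3$. A spanning tree that contains three edges at $t$ inherits (\ref{eqor}) and has at least $c-1\geq m$ hostile edges. This contradicts Lemma \ref{letree}.

\textbf{Case} 3: $m=N-2\geq2$. Then $c=N-1$, so there is exactly one friendly edge, and it is not a bridge. The hostile subgraph is connected, so every proper subset of $\V$ is free. Three edges at $t$ now contradict Lemma \ref{leclaw}.
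\end{proof}

\subsection{Further Discussion}
The mechanism behind Theorems \ref{thA} and \ref{thB} is not averaging in time. If $c\geq2$, a nonzero $z\in\one^\perp$ that is constant on factions has $\langle z,\M z\rangle<0$ for all positive symmetric weightings. So every mode and every average of modes is unstable. Under the i.i.d.\ schedule, the mean of $\exp(-\M)$ has an eigenvalue above $1$. The expected state therefore diverges for generic initial conditions, while almost every trajectory converges.

Time variation matters for unequal weights too. Take a hostile triangle with three pendant edges, two friendly and one hostile. It is coordinable by Theorem \ref{thD}. Every spanning tree has three hostile edges, so the matrix-tree theorem gives $\det(\M|_Q)\leq0$ for all constant weights, symmetric or not.

The positive results carry over to the discrete-time protocol $x(k+1)=({\rm Id}-\epsilon\M(k))x(k)$ of \cite{Zha} for sufficiently small $\epsilon$. One holds each weighting of Proposition \ref{pr}(ii) for $\lfloor1/\epsilon\rfloor$ steps.

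Finally, a cycle with three hostile edges and at least one friendly edge is not coordinable. Hence odd rings cannot simply be admitted in Theorem \ref{thA}, and 3-connectivity cannot be weakened to 2-connectivity in Theorem \ref{thC}.

\subsection{Connection with Altafini's Model}
In Altafini's model on a fixed connected graph with a hostile edge, two camps polarize, and otherwise all states tend to zero \cite{Alt}. The repelling model has no such dichotomy for constant weights. Theorem \ref{thA} shows that switching restores it on 3-connected graphs with both signs: two camps can keep the agents apart under every schedule, and any other sign pattern allows agreement. The agreed value is not neutral. Symmetric weights conserve $\langle\one,x\rangle$, so $\delta_i\xi_i(t)$ tends to $\sum_j\varrho_j^{-1}\xi_j(0)\big/\sum_j\gamma_j^{-1}$.

\section{Conclusion}\label{sec5}
Friendly connectivity is not necessary for coordination once the weights may vary, even symmetrically. We have given exact graph criteria for symmetric weights on 2-connected graphs other than odd rings, for 3-connected digraphs, and for all connected undirected graphs with unequal weights. These are existence results, and we give no useful bound on the period or the transient growth. We have not obtained explicit classifications for digraphs of lower connectivity, or for symmetric weights on general odd rings and on graphs with cut nodes.

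\section{Appendices}
\subsection{Proof of Lemma \ref{lecone}}\label{apcone}
We first show that the $X_{ij}$ generate the Lie algebra $\mathfrak{gl}(Q)$; compare \cite{CE}. Let $(i,j)$ and $(j,l)$ be links with $i\neq l$. In the directed setting, $[X_{ij},X_{jl}]=X_{ij}-X_{il}$. In the symmetric setting, $\vv_{ij}$ and $\vv_{jl}$ are neither parallel nor orthogonal. So their projections $X,X'$, together with $[X,X']$ and $[X,[X,X']]$, span all operators supported on their plane, including $X_{il}$.

By strong connectivity, the Lie algebra contains $X_{il}$ for all pairs. In the directed setting these span all matrices with zero row sums. In the symmetric setting they span the self-adjoint operators on $Q$, whose commutators give the rest.

Let $C$ be the closed convex cone generated by $\Sg\omega$. The subspaces $C-C$ and $C\cap(-C)$ are invariant under all moves, hence under the $\widehat X_{ij}$, hence under $\mathfrak{gl}(Q)$. This algebra acts irreducibly on $\Lambda^mQ$. The first subspace is nonzero, so it is the whole space. The second lies in $\ker\phi$, so it is zero. For a hostile link, $\widehat X_{ij}$ is the limit of the action of $T_{ij}(\lambda)$ divided by $\lambda$, as $\lambda\to\infty$. \hfill$\Box$

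\subsection{Proof of Lemma \ref{leobs}}\label{apobs}
For (a) and (b), by Proposition \ref{pr} it is enough to find a state that no product of moves brings to agreement.

(a) For camps $A,B$ and numbers $\alpha\geq\beta$, every move preserves the set where $\min_Ax\geq\alpha$ and $\max_Bx\leq\beta$. Take $\alpha>\beta$.

(b) Start with two contrarians at $0$ and $1$ and all other agents between them. Consider the interval spanned by the contrarians, which contains all agents. A conformist stays inside it, and a contrarian at an endpoint can only move outwards. So the interval never shrinks and always contains all agents.

(c) We use the sign structure of cyclic feedback systems \cite{MS}. The cycle has $c\geq2$ hostile edges; put $m=c-1$. Number the nodes along the cycle so that the edge $N1$ is hostile. Put $b_i=(-1)^r\ee_i$ for $i$ in the $r$th faction. In this basis, the only off-diagonal entry of $-s_{ij}X_{ij}$ equals $1$ if $|i-j|=1$, and $(-1)^c$ if $\{i,j\}=\{1,N\}$. In the basis $b_I$ of $\Lambda^m\R^N$, with $I$ increasing, the latter entry acquires the factor $(-1)^{m-1}=(-1)^c$. All induced generators thus have nonnegative off-diagonal entries, so every $g\in\Sg$ has a nonnegative matrix.

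Let $t_1<\dots<t_c$ be the roots, and put $\phi=\bigwedge_{r<c}\ell_{t_rt_c}$ and $\omega_0=\bigwedge_{r<c}\ee_{t_r}$. Then $\phi(\ee_I)=(-1)^{c-r}$ if $I=\{t_1,\dots,t_c\}\setminus\{t_r\}$, and $\phi(\ee_I)=0$ for other $I$. So the nonzero values $\phi(b_I)$ all have the same sign. Since $\omega_0$ is a basis vector up to sign and $\phi(\omega_0)=1$, we get $\phi(g\omega_0)\geq0$ on $\Sg$. Lemma \ref{lelow} applies with $\omega=\Pi\omega_0$.

(d) Let $uv$ be the friendly edge, take $\Pi=T_{uv}(0)$, and put $m=N-2$. Let $\omega$ span $\Lambda^m(\Pi Q)$, and define $\phi$ by $\theta\wedge\ee_u=\phi(\theta)\,\omega\wedge\ee_u$. Then $\phi\circ\Pi=\phi$. For $g\in\Sg^\circ$,
\[
\phi(g\omega)=\det(g)\,\ell_{uv}(g^{-1}\ee_u),\qquad\det g>0.
\]
The matrix $g^{-1}$ is a product of moves of $-\G$, whose two camps are the sides of the bridge. The argument of (a) with $\alpha=\beta=0$ gives $\ell_{uv}(g^{-1}\ee_u)\geq0$. Lemma \ref{lelow} applies. \hfill$\Box$

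\subsection{Proof of Lemma \ref{lesplit}}\label{apsplit}
Let $F$ be a faction with at least two nodes. Its \emph{pieces} are the components of $\G-F$ and the hostile edges inside $F$. The \emph{feet} of a piece are its neighbors, or its ends, in $F$. By 2-connectivity each piece has at least two feet. Any two disjoint friendly paths in $F$ extend to a split of $F$ into two halves that are connected by friendly edges. The quotient $\HH_1$ is connected as soon as some piece has feet in both halves.

\textbf{Case} 1: some such $F$ has at least two pieces. Fix a component $Z$ of $\G-F$. To the friendly graph on $F$, add a node $z$ adjacent to the feet of $Z$. Then $z$ lies in a unique block $B$, which is 2-connected and contains these feet. Each $v\in F$ hangs on $B$ at a unique node $p(v)\neq z$, where $p(v)=v$ for $v\in B$.

Suppose that $p$ is constant on the feet of every piece other than $Z$, and let $w$ be its value for one such piece. Then $w$ separates the nonempty set $p^{-1}(w)\setminus\{w\}$ from $Z$ in $\G$, a contradiction. Hence some piece $Z'\neq Z$ has feet $v,v'$ with $p(v)\neq p(v')$.

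In $B$ there are paths from $z$ to $p(v)$ and to $p(v')$ that meet only at $z$. They yield disjoint friendly paths from feet of $Z$ to $v$ and $v'$. Extend these to a split. Both $Z$ and $Z'$ join the two halves, so $\HH_1$ is connected and contains a cycle.

\textbf{Case} 2: every such $F$ has exactly one piece. Then no hostile edge lies inside a faction, and $\HH_0$ is 2-connected. If $\HH_0$ is not a cycle, it has two nodes of degree at least three. Split any faction with at least two nodes between two of its feet. One of the two nodes keeps degree at least three.

If $\HH_0$ is a cycle, two hostile edges join the same factions $F$ and $F'$, because there are more than $c$ of them. They have different ends in one of these factions, say $F$. Split $F$ between these ends. Then $F'$ has degree at least three. \hfill$\Box$

\subsection{Proof of Lemma \ref{lered}}\label{apred}
The wedge product identifies the functionals on $\Lambda^mQ$ with the elements $\eta\in\Lambda^{N-1-m}Q$. For $g\in\Sg^\circ$ we have $g\omega\wedge\eta=\det(g)\,\omega\wedge g^{-1}\eta$ and $\det g>0$. The inverses $g^{-1}$ form the semigroup $\Sg^\circ$ of $-\G$. This proves the first claim.

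For (a), let $R$ keep the value of one representative of the contracted set, and let $E$ copy this value to the whole set. For (b), let $R$ forget $x_w$, and let $E$ set $x_w$ equal to the value of a fixed friend. All other coordinates are kept. In both cases $RE={\rm Id}$ and $ER\in\Sg$.

Moreover $Eg'R\in\Sg$ for every move $g'$ of the new graph. In (a), apply $ER$, make the move on an original arc, and copy the mover's value through the set if the mover belongs to it. In (b), copy the required friend's value to $w$, make the move, and reset $x_w$. The inclusion extends to products $g'$.

Choose $\theta\in C$ with $R\theta\neq0$, which is possible because $C$ spans, and a functional $\phi$ that is positive on $C\setminus\{0\}$. Then $R\theta$ and $\phi\circ E$ satisfy (\ref{eqor}) for the new graph.

For (c), take a free $m$-set $I$ and a forest $\pi$ on it inside the subgraph. Lemma \ref{lesign} gives $\ell_\pi(g\ee_I)\geq0$ for all $g\in\Sg$. If $g$ uses only moves of the subgraph, this number involves only the coordinates of the subgraph. \hfill$\Box$

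\subsection{Proof of Lemma \ref{letree}}\label{aptree}
Take a counterexample with $N$ minimal, and suppose that $N\geq6$. Call an edge \emph{removable} if its contraction leaves a node of degree at least three. A non-removable edge joins a leaf to the only branching node, which has degree three. So at most two edges are non-removable, and some pendant edge is removable.
\begin{itemize}
\item If $m=N-3$, then $q\geq3$ and some hostile edge is removable. Reverse the signs, contract it, and reverse again. By Lemma \ref{lered}, the result is $(m-1)$-oriented.
\item If $m\leq N-4$ and some friendly edge is removable, contract it.
\item Otherwise $q\geq N-3>m$ and a removable pendant edge is hostile. Delete its leaf. At least $m$ hostile edges remain, so there is a free $m$-set and Lemma \ref{lered}(c) applies.
\end{itemize}
Each case gives a smaller counterexample. Hence $N=5$, $m=2$ and $q\geq2$.

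The tree is the star with edges $ta,tb,td,tz$ or the fork with edges $ta,tb,td,dz$. Lemma \ref{leclaw}(i) excludes three hostile edges at $t$. Lemma \ref{leclaw}(ii) excludes the fork with hostile edges $ta,tb,dz$. Up to symmetry, and up to sign reversal when $q=2$, the four cases in the table below remain.

To a coloring of the nodes by $0,1,2$, associate the wedge product $\theta\in\Lambda^2Q$ of the indicators of colors $1$ and $2$. The three indicators sum to zero in $Q$, so permuting the colors multiplies $\theta$ by the sign of the permutation. For nodes $i,j$ of different colors, the following \emph{step} $ij$ preserves $C$.
\begin{itemize}
\item On a friendly arc, apply $T_{ij}(0)$. Node $i$ takes the color of $j$.
\item On a hostile arc, apply $\widehat X_{ij}$. All other nodes with the color of $i$ take the color of $j$. To check this, permute the colors so that $i$ has color $1$ and $j$ has color $0$.
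\end{itemize}
The table lists colorings in the order $t,a,b,d,z$.

\begin{center}
\small
\begin{tabular}{l|c|l}
tree and hostile edges & triple & steps, and successive colorings\\ \hline
star: $ta,tb$ & $t,a,b$ & $zt,\ td,\ tb,\ dt,\ tz,\ bt,\ td$\\
 & & 01211, 01210, 11210, 12220, 12210, 02210, 00210, 10210\\ \hline
fork: $td,dz$ & $t,d,z$ & $at,\ tb,\ td,\ bt,\ ta,\ dt,\ tb$\\
 & & 02212, 00212, 20212, 20111, 20211, 00211, 00210, 20210\\ \hline
fork: $ta,td$ & $t,a,d$ & $bt,\ td,\ dz,\ at,\ tb$\\
 & & 01121, 01021, 01221, 01211, 01200, 21200\\ \hline
fork: $ta,td,dz$ & $t,a,d$ & $bt,\ ta,\ dt,\ tb,\ td,\ dz$\\
 & & 01222, 01022, 01122, 01120, 11120, 12220, 10020
\end{tabular}
\end{center}

In each row the triple spans a hostile path, and the first coloring is $\pm\ee_I$ for a pair $I$ in the triple. Let $\pi$ be the forest on $I$ along this path. The value of $\ell_\pi$ on a coloring depends only on the colors of the triple. These are $012$ at the start and an odd permutation of $012$ at the end. Thus $\ell_\pi$ takes both signs on $C$, contrary to Lemma \ref{lesign}. \hfill$\Box$

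\end{document}
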